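\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lm}[1]{\bigl\lVert #1\bigr\rVert_{L^m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}[1]{\frac{1}{|\cH|}\sum_{#1\in\cH}}
\newcommand{\tht}{\theta^{(t)}}
\allowdisplaybreaks

\title{\bf A Short Proof of the Sample Burn-in Theorems for\\ Adversarially Robust Federated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

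\begin{document}
\maketitle

\begin{abstract}
Robust aggregation protects federated learning from adversarial clients, at a cost that grows with the spread of the honest gradients. Toso, Anderson, Gupta, and Pinot proved that, in linear and nonlinear regression, any $(f,\kappa)$-robust aggregator can be used once the fresh batches exceed an explicit burn-in size. They treat the two models separately, using the matrix Bernstein inequality and covering nets. We obtain both theorems from one elementary argument that needs neither tool. The only random quantity to control is one scalar per round, and a term-by-term comparison with Gaussian moments bounds its iterate-dependent part with no dimension factor. The proof is self-contained and gives explicit constants. It also removes the number of parameters from the nonlinear burn-in.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server fits a model from gradients that $n$ clients compute on their own data. If $f$ of these clients may send arbitrary vectors, the server replaces the average by an $(f,\kappa)$-robust aggregator \cite{AFG23}. Its squared error is at most $\kappa$ times the variance of the honest gradients. That variance can grow as the iterate leaves the optimum, so the aggregation error can feed on itself.

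Under $(G,B)$-dissimilarity, where the variance is at most $G^2$ plus $B^2$ times the squared gradient norm, this feedback is harmless when $\kappa B^2<1$ \cite{AGG23}. Toso, Anderson, Gupta, and Pinot \cite{TAGP26} showed that, for regression with $\tau$ fresh samples per client and round, the role of $B^2$ is played by a quantity of order $1/\tau$. Their main results are two high-probability convergence theorems, one linear and one nonlinear, in which a lower bound on $\tau$ replaces the upper bound on $\kappa$.

The two theorems have different proofs for a reason. The nonlinear proof controls the gradient one direction at a time and takes a union bound over a net, which puts the number of parameters $p$ into the burn-in. The linear theorem has no such factor. To avoid it, the linear proof decomposes the gradients through empirical covariances and applies the matrix Bernstein inequality \cite{Tro12} twice, in addition to a net for the label noise.

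Our starting point is that, in both models, the hypotheses control the \emph{length} of the noiseless part of a sample gradient. Passing to one-dimensional projections discards this information. If we keep it and expand an even power of the norm of the sum, the dimension never appears, and one proof covers both models.

\medskip
\noindent\textbf{Informal result.} Let $\cH$ be the honest clients, $L_\cH$ their average population loss, and $\nu=\kappa+1/|\cH|$. Up to regularity constants, $\tau\gtrsim\nu\log(2T/\delta)$ samples ensure that, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=0}^{T-1}\norm{\nabla L_\cH(\tht)}^2\lesssim
\underbrace{\frac{\Delta L^{(0)}}{T}}_{\text{initialization}}
+\underbrace{\Bigl(\kappa+\frac{\nu\log(2T/\delta)}{\tau}\Bigr)\Gamma}_{\text{model heterogeneity}}
+\underbrace{\nu\sigma^2\,\frac{p+\log(2T/\delta)}{\tau}}_{\text{label noise}}.
\]

\subsection{Contributions}

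\begin{itemize}
\item We prove one convergence bound (Theorem~\ref{thm:main}). Both theorems of \cite{TAGP26} follow, under their original hypotheses, by substituting constants (Theorems~\ref{thm:lin} and~\ref{thm:nonlin}).
\item The proof quotes no concentration theorem. It uses no empirical covariance, no net, and no union bound over clients. Its probabilistic content is Markov's inequality and a moment estimate that we prove in two paragraphs (Lemma~\ref{lem:mom}).
\item In the nonlinear burn-in, the factor $p+\log(2|\cH|T/\delta)$ improves to $\lceil\log(T/\delta)\rceil$.
\end{itemize}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\op$ for the operator norm. Matrix-valued parameters and gradients are viewed as vectors, so they carry the Frobenius norm.\footnote{This is the norm in the trace and variance identities of \cite{TAGP26}, although their notation section assigns $\norm{\cdot}$ to the spectral norm. Appendix~\ref{app:spec} covers the spectral reading too.} For a real random variable $Y$, let $\norm{Y}_{L^m}:=(\E|Y|^m)^{1/m}$ and $\norm{Y}_{\psi_2}:=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$. Logarithms are natural.

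\section{Problem Formulation}\label{sec:setup}

We describe a setting that contains both models of \cite{TAGP26}.

\medskip
\noindent\textbf{Clients and data.} Of the $n$ clients, $f<n/2$ are adversarial and the others form the set $\cH$. In round $t=0,\dots,T-1$, client $i\in\cH$ receives $\tau$ independent copies of a pair $(X,Y)\in\R^d\times\R^q$ with
\[
Y=h_{\theta_i^\star}(X)+V .
\]
The predictor $h_\theta$ is differentiable in $\theta\in\R^p$, with Jacobian $J_\theta(X)\in\R^{p\times q}$. The batches of a round are independent of each other and of the past. We write $\E_i$ for expectation under the distribution of client $i$.

\medskip
\noindent\textbf{Losses.} Let $L_i(\theta):=\E_i\norm{Y-h_\theta(X)}^2$, let $L_\cH$ be the average of the $L_i$ over $\cH$, and put $\Delta L^{(0)}:=L_\cH(\theta^{(0)})-\inf L_\cH$. With the residual $r_i(\theta,X):=h_\theta(X)-h_{\theta_i^\star}(X)$, the prediction errors and the model heterogeneity are
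\[
E_i(\theta):=\E_i\norm{r_i(\theta,X)}^2,\qquad
\bar E(\theta):=\avg{i}E_i(\theta),\qquad
\Gamma:=\avg{j}\bar E(\theta_j^\star).
\]

\begin{assumption}[Noise]\label{as:noise}
For $i\in\cH$, $\E_i[V\mid X]=0$ and $\E_i[e^{\ip uV}\mid X]\le e^{\sigma^2\norm u^2/2}$ for all $u\in\R^q$.
\end{assumption}

\begin{assumption}[Jacobian]\label{as:jac}
Almost surely, $\norm{J_\theta(X)}_\op\le\bar J$ for all $\theta$.
\end{assumption}

\begin{assumption}[Residual]\label{as:res}
For $i\in\cH$ and each iterate $\theta=\tht$, held fixed, $\bigl\lVert\,\norm{r_i(\theta,X)}\,\bigr\rVert_{\psi_2}\le K\sqrt{E_i(\theta)}$.
\end{assumption}

\begin{assumption}[Smoothness and PL]\label{as:pl}
The gradient $\nabla L_\cH$ is $L'$-Lipschitz, and $\norm{\nabla L_\cH(\theta)}^2\ge2\mu'(L_\cH(\theta)-\inf L_\cH)$ for all $\theta$, with $\mu'>0$.
\end{assumption}

All four are hypotheses of the nonlinear theorem of \cite{TAGP26}, where $K$ is called $C_2$. In the linear model, the last three hold automatically (Section~\ref{sec:lin}).

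\subsection{Adversarially Robust FL}

\begin{definition}[\cite{AFG23}]\label{def:agg}
A map $\sF:(\R^p)^n\to\R^p$ is $(f,\kappa)$-robust if
\[
\norm{\sF(a_1,\dots,a_n)-\bar a_S}^2\le\frac{\kappa}{|S|}\sum_{i\in S}\norm{a_i-\bar a_S}^2
\]
for all inputs and all sets $S$ of $n-f$ indices, where $\bar a_S$ is the mean of $(a_i)_{i\in S}$.
\end{definition}

In round $t$, an honest client sends the gradient $g_i^{(t)}$, at $\tht$, of the mean of $\norm{Y-h_\theta(X)}^2$ over its batch. The other clients send arbitrary vectors, which may depend on the current batches. The server sets
\[
\theta^{(t+1)}=\tht-\eta\,\sF^{(t)},\qquad \sF^{(t)}:=\sF(g_1^{(t)},\dots,g_n^{(t)}),
\]
where $\sF$ is $(f,\kappa)$-robust. The quantity to bound is $Q_T:=\frac1T\sum_{t=0}^{T-1}\norm{\nabla L_\cH(\tht)}^2$.

\subsection{The Role of the Prediction Error}

Let $g_\cH^{(t)}$ be the mean of the honest gradients. The empirical and population gradient heterogeneities are
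\[
G^{(t)}:=\avg{i}\norm{g_i^{(t)}-g_\cH^{(t)}}^2,\qquad
\zeta^2:=\sup_\theta\avg{i}\norm{\nabla L_i(\theta)-\nabla L_\cH(\theta)}^2 .
\]
In both models $\zeta^2$ is at most a multiple of $\Gamma$, so any growth of $G^{(t)}$ comes from sampling. The sampling error will be measured by $\bar E$, which the gradient controls in turn. Indeed, the noise is conditionally centered, so $L_\cH-\bar E$ is constant in $\theta$. Also $\inf\bar E\le\Gamma$, because $\Gamma$ is an average of values of $\bar E$. The PL inequality therefore gives
\begin{equation}\label{eq:E}
\bar E(\theta)=\inf\bar E+L_\cH(\theta)-\inf L_\cH\le\Gamma+\frac{\norm{\nabla L_\cH(\theta)}^2}{2\mu'} .
\end{equation}

\section{General Regression}\label{sec:general}

We first bound the heterogeneity and the update error $e^{(t)}:=\sF^{(t)}-\nabla L_\cH(\tht)$, then deduce convergence and recovery. Fix $\delta\in(0,1)$ and set
\[
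m:=\lceil\log(T/\delta)\rceil,\qquad
\nu:=\kappa+\frac1{|\cH|},\qquad
\alpha:=\frac{200\bar J^2K^2m}{\tau},\qquad
\beta:=\frac{200\bar J^2\sigma^2(p+m)}{\tau}.
\]

\begin{lemma}[Gradient Heterogeneity]\label{lem:het}
Under Assumptions~\ref{as:noise}--\ref{as:res}, with probability at least $1-\delta$, every round $t<T$ satisfies
\[
G^{(t)}\le2\zeta^2+2\bigl(\alpha\bar E(\tht)+\beta\bigr),\qquad
\norm{e^{(t)}}^2\le4\kappa\zeta^2+4\nu\bigl(\alpha\bar E(\tht)+\beta\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:het}.
\end{proof}

\noindent\textbf{Discussion of Lemma~\ref{lem:het}.} The residual contributes $\alpha$ and the label noise contributes $\beta$. Only $\alpha$ multiplies a function of the iterate, and only $\beta$ contains $p$. By \eqref{eq:E}, once $4\nu\alpha\le\mu'$ the squared update error is at most half the squared gradient plus a constant. This condition is the burn-in.

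\begin{theorem}[Convergence Bound]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:pl} hold and let $0<\eta\le1/L'$. Suppose that $4\nu\alpha\le\mu'$, that is,
\[
\tau\ge\frac{800\bar J^2K^2}{\mu'}\Bigl(\kappa+\frac1{|\cH|}\Bigr)\lceil\log(T/\delta)\rceil .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
Q_T\le\frac{4\Delta L^{(0)}}{\eta T}+8\kappa\zeta^2+8\nu(\alpha\Gamma+\beta).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{corollary}[Recovery Error and Average Heterogeneity]\label{cor:rec}
Under the conditions of Theorem~\ref{thm:main}, and on the same event,
\[
\frac1T\sum_{t=0}^{T-1}\bar E(\tht)\le\Gamma+\frac{Q_T}{2\mu'},\qquad
\frac1T\sum_{t=0}^{T-1}G^{(t)}\le2(\zeta^2+\alpha\Gamma+\beta)+\frac{\alpha}{\mu'}Q_T .
\]
\end{corollary}
\begin{proof}
Average \eqref{eq:E} over the iterates, and insert the result into the first bound of Lemma~\ref{lem:het}.
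\end{proof}

It remains to compute the constants in each model. We write $\ell:=\log(2|\cH|T/\delta)$ and use $m\le\log(T/\delta)+1\le2\ell$.

\section{Linear Regression}\label{sec:lin}

Let $h_\theta(X)=\theta X$ with $\theta\in\R^{q\times d}$. Suppose that $\E_i[XX^\top]=I_d$ and $\norm X\le R$ almost surely for each $i\in\cH$. The covariate distributions may otherwise differ. Isotropy gives $E_i(\theta)=\norm{\theta-\theta_i^\star}^2$, so $\Gamma$ equals
\[
\Gamma_{\mathsf{lin}}:=\frac1{|\cH|^2}\sum_{i,j\in\cH}\norm{\theta_i^\star-\theta_j^\star}^2 .
\]

\begin{theorem}[Linear Convergence Bound]\label{thm:lin}
In this model, let Assumption~\ref{as:noise} hold and let $0<\eta\le1/2$. Fix $C_0\ge2$ and $C_1\ge800$, and put
\[
\omega^2:=C_1(R^2+1)^2\,\frac{\log(2|\cH|T(d+q)/\delta)}{\tau}.
\]
If $\tau\ge C_0C_1(R^2+1)^2\max\{1,\nu\}\log(2|\cH|T(d+q)/\delta)$, then with probability at least $1-\delta$,
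\[
Q_T\le\frac{4\Delta L^{(0)}}{\eta T}+\Bigl(20\kappa+\frac{8\omega^2}{|\cH|}\Bigr)\Gamma_{\mathsf{lin}}
+3200R^2\sigma^2\Bigl(\kappa+\frac1{|\cH|}\Bigr)\frac{dq+\ell}{\tau}.
\]
\end{theorem}

\begin{proof}
Here $p=dq$, and the Jacobian maps $v$ to $vX^\top$, so we take $\bar J=R$. Since $\norm{r_i(\theta,X)}\le R\sqrt{E_i(\theta)}$ and $e^{1/2}\le2$, we take $K^2=2R^2$. From $L_i(\theta)=\norm{\theta-\theta_i^\star}^2+\text{const}$ we get $L'=\mu'=2$ and $\nabla L_i-\nabla L_j=2(\theta_j^\star-\theta_i^\star)$. A variance is half the mean squared pairwise distance, so $\zeta^2=2\Gamma_{\mathsf{lin}}$.

With these values, $\alpha\le800R^4\ell/\tau\le\omega^2$ and $\beta\le400R^2\sigma^2(dq+\ell)/\tau$. The condition on $\tau$ gives $\max\{1,\nu\}\,\omega^2\le1/2$. Hence $4\nu\alpha\le\mu'$ and $\nu\alpha\le\kappa/2+\omega^2/|\cH|$. Substitute into \eqref{eq:main}.
\end{proof}

\noindent\textbf{Discussion of Theorem~\ref{thm:lin}.} At $\eta=1/2$ this is the convergence theorem of \cite[Section~3]{TAGP26}, with its unspecified large constants made explicit. Isotropy enters only through the formula for $E_i$. We never need the empirical covariance to be close to the identity.

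\section{Nonlinear Regression}\label{sec:nonlin}

Now let $h_\theta$ be general and suppose, as in \cite{TAGP26}, that the honest clients share one covariate distribution. Then $\Gamma$ equals
\[
\Gamma_{\mathsf{nonlin}}:=\frac1{|\cH|^2}\sum_{i,j\in\cH}\E\norm{h_{\theta_i^\star}(X)-h_{\theta_j^\star}(X)}^2 .
\]

\begin{theorem}[Nonlinear Convergence Bound]\label{thm:nonlin}
In this model, let Assumptions~\ref{as:noise}--\ref{as:pl} hold and let $0<\eta\le1/L'$. Fix $C_0\ge4$ and $C_1\ge400K^2$, and put $\bar\omega^2:=C_1\bar J^2(p+\ell)/\tau$. If $\tau\ge C_0C_1\bar J^2\nu(p+\ell)/\mu'$, then with probability at least $1-\delta$,
\[
Q_T\le\frac{4\Delta L^{(0)}}{\eta T}
+\Bigl[16\kappa\bar J^2+8\bar\omega^2\Bigl(\kappa+\frac1{|\cH|}\Bigr)\Bigr]\Gamma_{\mathsf{nonlin}}
+3200\bar J^2\sigma^2\Bigl(\kappa+\frac1{|\cH|}\Bigr)\frac{p+\ell}{\tau}.
\]
The statement remains true with $p+\ell$ replaced by $m$ in both $\bar\omega^2$ and the condition on $\tau$.
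\end{theorem}

\begin{proof}
The common covariate distribution gives
\[
\nabla L_i(\theta)-\nabla L_j(\theta)=2\,\E\bigl[J_\theta(X)\bigl(h_{\theta_j^\star}(X)-h_{\theta_i^\star}(X)\bigr)\bigr].
\]
Jensen's inequality and the pairwise formula for the variance yield $\zeta^2\le2\bar J^2\Gamma_{\mathsf{nonlin}}$. In either version of the statement, $\alpha\le\bar\omega^2$ and $4\nu\bar\omega^2\le\mu'$. Also $\beta\le400\bar J^2\sigma^2(p+\ell)/\tau$. Substitute into \eqref{eq:main}.
\end{proof}

\noindent\textbf{Discussion of Theorem~\ref{thm:nonlin}.} This is the convergence theorem of \cite[Section~4]{TAGP26}, in the form for general step-sizes given in the appendix of that paper. The term $L'\Delta L^{(0)}/T$ displayed in its main text corresponds to $\eta=1/L'$. The last sentence of Theorem~\ref{thm:nonlin} is stronger. For given $\bar J$, $K$, and $\mu'$, the number of parameters affects the noise floor but not the burn-in.

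\section{Related Work}

\noindent\textbf{Byzantine-robust learning under heterogeneity.} Definition~\ref{def:agg} is due to Allouah et al.\ \cite{AFG23}, and the absorption of a gradient-dependent aggregation error into the descent inequality follows \cite{AGG23}. Ruan, Wang, and Liu \cite{RWL26} treat stochastic gradients under $(G,B)$-dissimilarity, in expectation and with uniformly bounded variance. Without adversaries, Zhu, Heath, and Mitra \cite{ZHM26} obtain short high-probability proofs by bounding the error of each batch and then arguing deterministically. We proceed in the same order, but our noise level depends on the iterate.

\medskip
\noindent\textbf{Sample burn-in.} The closest work is \cite{TAGP26}, to which the linear and nonlinear theorems belong. We know of no other proof of them. The sequel \cite{TAPG26} studies a different problem, with personalized heads. From \cite{TAGP26} we keep the deterministic skeleton: inequality \eqref{eq:E}, the bounds on population heterogeneity, the splitting of $e^{(t)}$, and the descent step. Each is short and is reproved here. What we replace is the probabilistic analysis, and with it the need for two proofs.

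\medskip
\noindent\textbf{Concentration of random vectors.} We claim no novelty for Lemma~\ref{lem:mom}. Part (a) is symmetrization followed by the classical even-moment proof of Khintchine's inequality \cite{Khi23}. Dimension-free bounds for sums in Hilbert space appear in \cite{Pin94,MP21}, and \cite{JNG19} gives a version with a logarithmic dimension factor. Part (b) integrates against an auxiliary Gaussian vector, as in Hsu, Kakade, and Zhang \cite{HKZ12}.

\section{Conclusions and Future Work}

Both burn-in theorems of \cite{TAGP26} rest on one fact: the squared sampling error due to the residual is at most a dimension-free multiple of $\bar E/\tau$. Proving this fact directly makes the linear model an instance of the general one. Our argument relies on fresh batches, since it conditions on the current iterate. We leave open what burn-in is needed when clients reuse their data.

\begin{thebibliography}{TAGP26}

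\bibitem[AFG+23]{AFG23}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity.
\emph{AISTATS}, 2023. arXiv:2302.01772.

\bibitem[AGG+23]{AGG23}
Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk.
Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity.
\emph{NeurIPS}, 2023. arXiv:2309.13591.

\bibitem[HKZ12]{HKZ12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.}, 17, 2012. arXiv:1110.2842.

\bibitem[JNG+19]{JNG19}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan.
A short note on concentration inequalities for random vectors with subGaussian norm.
arXiv:1902.03736, 2019.

\bibitem[Khi23]{Khi23}
A.~Khintchine.
\"Uber dyadische Br\"uche.
\emph{Math. Z.}, 18:109--116, 1923.

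\bibitem[MP21]{MP21}
A.~Maurer and M.~Pontil.
Some Hoeffding- and Bernstein-type concentration inequalities.
arXiv:2102.06304, 2021.

\bibitem[Pin94]{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem[RWL26]{RWL26}
B.~Ruan, X.~Wang, and Y.-F. Liu.
Byzantine-robust distributed SGD: A unified analysis and tight error bounds.
arXiv:2604.10179, 2026.

\bibitem[TAGP26]{TAGP26}
L.~F. Toso, J.~Anderson, N.~Gupta, and R.~Pinot.
On the gradient heterogeneity dynamics of adversarially robust federated regression.
arXiv:2609.25705, 2026.

\bibitem[TAPG26]{TAPG26}
L.~F. Toso, J.~Anderson, R.~Pinot, and N.~Gupta.
Byzantine-robust federated representation learning.
arXiv:2609.36660, 2026.

\bibitem[Tro12]{Tro12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4):389--434, 2012.

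\bibitem[ZHM26]{ZHM26}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra.
High-probability convergence of SGD via batched updates.
arXiv:2609.12765, 2026.

\end{thebibliography}

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:proof} proves the moment estimate, Lemma~\ref{lem:het}, and Theorem~\ref{thm:main}, in that order. Appendix~\ref{app:spec} concerns only the choice of matrix norm and is not used elsewhere.

\section{General Regression}\label{app:proof}

\subsection{Supporting Moment Inequalities}

\begin{lemma}\label{lem:mom}
Let $m\ge1$ be an integer.
\begin{itemize}
\item[(a)] Let $W_1,\dots,W_N\in\R^p$ be independent, with $\bigl\lVert\,\norm{W_k}\,\bigr\rVert_{\psi_2}\le s_k$. Then $S:=\sum_k(W_k-\E W_k)$ satisfies $\Lm{\norm S^2}\le4m\sum_ks_k^2$.
\item[(b)] Let $Z\in\R^p$ satisfy $\E e^{\ip uZ}\le e^{s^2\norm u^2/2}$ for all $u$. Then $\Lm{\norm Z^2}\le4s^2(p+m)$.
\end{itemize}
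\end{lemma}

\begin{proof}
By continuity we may assume $s_k,s>0$. Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, independent of everything else. The moment $\E\gamma_1^{2j}=1\cdot3\cdots(2j-1)$ is at least $j!$, and at most $j^j$ by the AM--GM inequality.

\smallskip
(a) Put $D_k:=W_k-W_k'$, where $(W_k')$ is an independent copy of $(W_k)$. For $j\ge1$, the inequality $1+x^j/j!\le e^x$ on $x\ge0$ gives $\E\norm{W_k}^{2j}\le j!\,s_k^{2j}$. Hence
\begin{equation}\label{eq:dom}
\E\norm{D_k}^{2j}\le4^j\,\E\norm{W_k}^{2j}\le\E(2s_k\gamma_k)^{2j}.
\end{equation}
By Jensen's inequality in $(W_k')$,
\[
\E\norm S^{2m}\le\E\Bigl\lVert\sum_kD_k\Bigr\rVert^{2m}
=\sum_{k_1,\dots,k_{2m}}\E\bigl[\ip{D_{k_1}}{D_{k_2}}\cdots\ip{D_{k_{2m-1}}}{D_{k_{2m}}}\bigr].
\]
Compare each term with $\E\prod_{a=1}^{2m}(2s_{k_a}\gamma_{k_a})$. If some index occurs an odd number of times, both vanish, because the $D_k$, like the $\gamma_k$, are independent and symmetric. Otherwise each index $k$ occurs $2j_k$ times. The term is then at most $\prod_k\E\norm{D_k}^{2j_k}$ by Cauchy--Schwarz and independence, so by \eqref{eq:dom} it is at most its Gaussian counterpart. Summing,
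\[
\E\norm S^{2m}\le\E\Bigl(\sum_k2s_k\gamma_k\Bigr)^{2m}
=\Bigl(4\sum_ks_k^2\Bigr)^m\E\gamma_1^{2m}\le\Bigl(4m\sum_ks_k^2\Bigr)^m .
\]

(b) Put $\gamma:=(\gamma_1,\dots,\gamma_p)$ and $A:=\norm Z^2/(4s^2)$. Integrating first over $\gamma$, or first over $Z$, gives
\[
\E e^A=\E\exp\Bigl(\frac{\ip\gamma Z}{\sqrt2\,s}\Bigr)\le\E e^{\norm\gamma^2/4}=2^{p/2}\le e^p .
\]
Thus $\E(A-p)_+^m\le m!\,\E e^{A-p}\le m^m$, and so $\norm A_{L^m}\le p+m$.
\end{proof}

\subsection{Gradient Heterogeneity Bound}\label{app:het}

\begin{proof}[Proof of Lemma~\ref{lem:het}]
Fix a round and condition on the past, so that $\theta=\tht$ is deterministic. We drop $t$ and $\theta$ from the notation. Let $z_i:=g_i-\nabla L_i$. For nonempty $I\subseteq\cH$, let $z_I$ and $E_I$ be the means of $z_i$ and $E_i$ over $i\in I$. Define
\[
U:=\avg{i}\norm{z_i}^2+|\cH|\,\norm{z_\cH}^2 .
\]

\noindent\textbf{Reduction to $U$.} We have $g_i-g_\cH=(\nabla L_i-\nabla L_\cH)+(z_i-z_\cH)$, and the variance of the $z_i$ is at most their mean square. Hence $G\le2\zeta^2+2U$. Since $e=(\sF-g_\cH)+z_\cH$, Definition~\ref{def:agg} gives
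\[
\norm e^2\le2\kappa G+2\norm{z_\cH}^2\le4\kappa\zeta^2+4\nu U ,
\]
whatever the adversaries send. It suffices to show that $U\le\alpha\bar E+\beta$ with conditional probability at least $1-\delta/T$, since a union bound over the rounds then finishes the proof.

\medskip
\noindent\textbf{Bound on $U$.} A sample of client $i$ has gradient $2J(X)r_i(X)-2J(X)V$, and $\nabla L_i=2\E_i[J(X)r_i(X)]$. (Assumption~\ref{as:jac} gives $\norm{r_i}\le\bar J\norm{\theta-\theta_i^\star}$, which justifies differentiating under the expectation.) Number the $N=\tau|I|$ samples of the clients in $I$ by $k$, and let $i(k)$ be the owner of sample $k$. Then $z_I=\frac2N(S-Z)$, where
\[
S:=\sum_k(W_k-\E W_k),\qquad W_k:=J(X_k)\,r_{i(k)}(X_k),\qquad Z:=\sum_kJ(X_k)V_k .
\]
By Assumptions~\ref{as:jac} and~\ref{as:res}, Lemma~\ref{lem:mom}(a) applies with $s_k^2=\bar J^2K^2E_{i(k)}$, and these numbers sum to $N\bar J^2K^2E_I$. Assumption~\ref{as:noise}, applied to the vector $J(X_k)^\top u$, gives $\E e^{\ip u{J(X_k)V_k}}\le e^{\sigma^2\bar J^2\norm u^2/2}$. By independence, Lemma~\ref{lem:mom}(b) applies with $s^2=N\bar J^2\sigma^2$. As $\norm{z_I}^2\le8(\norm S^2+\norm Z^2)/N^2$, we obtain
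\[
\Lm{\norm{z_I}^2}\le\frac{32\bar J^2}{\tau|I|}\bigl(mK^2E_I+\sigma^2(p+m)\bigr)\le\frac{\alpha E_I+\beta}{6|I|}.
\]
Use this for each singleton and for $I=\cH$. The triangle inequality in $L^m$ gives $\norm U_{L^m}\le(\alpha\bar E+\beta)/3$, and Markov's inequality for $U^m$ gives
\[
\mathbb P(U>\alpha\bar E+\beta)\le3^{-m}\le\delta/T .\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nabla_t:=\nabla L_\cH(\tht)$ and $b:=4\kappa\zeta^2+4\nu(\alpha\Gamma+\beta)$. On the event of Lemma~\ref{lem:het}, inequality \eqref{eq:E} and $4\nu\alpha\le\mu'$ give
\[
\norm{e^{(t)}}^2\le\tfrac12\norm{\nabla_t}^2+b\qquad\text{for all }t<T.
\]
By smoothness and $\eta L'\le1$,
\begin{align*}
L_\cH(\theta^{(t+1)})-L_\cH(\tht)
&\le-\eta\ip{\nabla_t}{\sF^{(t)}}+\frac\eta2\norm{\sF^{(t)}}^2\\
&=-\frac\eta2\norm{\nabla_t}^2+\frac\eta2\norm{e^{(t)}}^2
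\le-\frac\eta4\norm{\nabla_t}^2+\frac{\eta b}2 .
\end{align*}
Summed over $t<T$, the left side is at least $-\Delta L^{(0)}$. Hence $Q_T\le4\Delta L^{(0)}/(\eta T)+2b$, which is \eqref{eq:main}.
\end{proof}

\section{Linear Regression in the Spectral Norm}\label{app:spec}

Suppose that Definition~\ref{def:agg}, $Q_T$, and $\Gamma_{\mathsf{lin}}$ are all read in the spectral norm. For $\eta=1/2$, the step-size in the linear theorem of \cite{TAGP26}, and $C_0\ge4$, Theorem~\ref{thm:lin} still holds with other absolute constants.

To see this, measure $G^{(t)}$, $\zeta$, and $e^{(t)}$ in the spectral norm, put $E_i(\theta):=\norm{\theta-\theta_i^\star}_\op^2$, and keep $U$ in the Frobenius norm. The proof of Lemma~\ref{lem:het} is unchanged, because $\norm{r_i}\le R\sqrt{E_i}$ still holds and the Frobenius norm dominates the spectral norm. The triangle inequality gives $\zeta^2\le4\Gamma_{\mathsf{lin}}$ and $\bar E(\tht)\le2\Gamma_{\mathsf{lin}}+\frac12\norm{\nabla_t}_\op^2$. The update reads $\nabla_{t+1}=\nabla_t-\sF^{(t)}=-e^{(t)}$, and $\nu\alpha\le1/4$. Therefore
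\[
\norm{\nabla_{t+1}}_\op^2\le\tfrac12\norm{\nabla_t}_\op^2+b',\qquad
b':=16\kappa\Gamma_{\mathsf{lin}}+4\nu(2\alpha\Gamma_{\mathsf{lin}}+\beta).
\]
Summing and using $\norm{\nabla_0}_\op^2\le4\Delta L^{(0)}$ gives $Q_T\le8\Delta L^{(0)}/T+2b'$. The bounds on $\nu\alpha$ and $\beta$ from the proof of Theorem~\ref{thm:lin} complete the argument.

\end{document}
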